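# Covariance Estimator Error in Parameter Fits with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariance matrix estimated from $N_s$ simulations of $N_b$ bands adds scatter to best-fit parameters. The size of this effect is known for linear models with unrestricted parameters. We determine it, for Gaussian data and simulations, for every model whose set of allowed predictions is closed and convex, including linear models with convex hard priors. The total mean squared error of the fit grows by a factor between $1$ and $(N_s-2)/(N_s-N_b-1)$, and neither limit can be improved. When $\sqrt{N_b}/(N_s-N_b)$ is small, the error matrix agrees to that relative order, uniformly over models, with the error matrix of a fit that uses the true covariance on noisier data.

## I. Introduction

Galaxy surveys are often analyzed with parameters that cannot take arbitrary values. Masses and amplitudes must be non-negative, nuisance parameters are confined to intervals, and reconstructed functions may be required to be monotone. The best fit then minimizes

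$$\chi^2(p)=\big(x^{\rm d}-x(p)\big)^TC^{-1}\big(x^{\rm d}-x(p)\big)\tag{1}$$

over the allowed values of the $N_p$ parameters $p$. Here $x^{\rm d}$ contains measurements in $N_b$ bands, $x(p)$ is the prediction, and $C$ is the sample covariance of $N_s$ simulations. We ask how much the noise in $C$ degrades such a fit.

Earlier work treats the bias of $C^{-1}$ [1] and its fluctuations [2]. Dodelson and Schneider [3] linearized the model and expanded to second order in these fluctuations. They found that the parameter covariance is the inverse Fisher matrix $F^{-1}$ multiplied by

$$1+B(N_b-N_p),\qquad B=\frac{N_s-N_b-2}{(N_s-N_b-1)(N_s-N_b-4)}.\tag{2}$$

For an unrestricted linear model the expansion can be avoided. The exact factor,

$$\frac{N_s-2}{N_s-N_b+N_p-2},\tag{3}$$

and the exact distribution go back to Rao [4] and Gleser and Olkin [5]. Refs. [6, 7] construct likelihoods that account for the noise in $C$. These are decreasing functions of Eq. (1), so they have the same best fit. The calibration in Ref. [7] and the study of simulation-based inference in Ref. [8] rest on the linear result.

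Constrained fits have been studied in neighboring problems. Perlman [9] treated likelihood ratio tests for cones with unknown covariance. Ref. [10] studies convex-constrained least squares with known covariance. Refs. [11, 12] obtain asymptotic errors for regression on a Gaussian random design, and Ref. [12] expresses them through a fixed-point equation for an effective noise level. We borrow that way of stating an answer, although the random matrix plays a different role here and our proofs do not use Gaussian comparison inequalities. We know of no earlier extension of Eq. (3) to general convex constraints.

Here we derive that extension without expanding in $1/N_s$. The basis is an exact identity, Eq. (18), which expresses the distribution of the best fit through fits with the true covariance and inflated noise. It gives sharp bounds on the distribution of the total error, Eqs. (21) and (22), which reduce to the exact result for linear models. It also determines the error matrix, Eq. (28), with $N_p$ replaced by an effective number of parameters. Unlike in the linear case, the shape of the constraints can change: the mean squared error of one parameter can grow by a factor of order $N_b$ even when $N_s\simeq2N_b$.

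## II. Simple Example

We first fix notation. Throughout, $x^{\rm d}$ is Gaussian with mean $x^t$ and covariance $C^t$. The simulations are independent, identically distributed Gaussian vectors with covariance $C^t$, independent of the data. We assume $N_s\ge N_b+2$ and write $n=N_s-1$. Angular brackets denote expectations. Define

$$z=(C^t)^{-1/2}(x^{\rm d}-x^t),\qquad W=n\,(C^t)^{-1/2}C\,(C^t)^{-1/2},$$

$$K=\{(C^t)^{-1/2}(x(p)-x^t):\ p\text{ allowed}\}.$$

Then $z$ is standard normal, and we may take $W=G^TG$, where $G$ is an independent $n\times N_b$ matrix of standard normal entries.

We assume that **$K$ is closed and convex and contains the origin**, which represents the true model. Let $N_p\ge1$ be the dimension of $K$. Let $N_f$ be the dimension of the largest linear subspace in $K$, which counts the completely free parameters. If that dimension is zero, set $N_f=1$.

The best fit and its goodness of fit are

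$$\hat\mu=\arg\min_{\mu\in K}(z-\mu)^TW^{-1}(z-\mu),\qquad T=(z-\hat\mu)^TW^{-1}(z-\hat\mu)=\frac{\chi^2_{\min}}{N_s-1}.$$

For comparison, let $\mu_s$ be the Euclidean projection of $\sqrt s\,z$ onto $K$. This is the fit with the true covariance when the noise variance is multiplied by $s$. We write

$$\hat{\mathcal E}=|\hat\mu|^2,\qquad \mathcal E(s)=|\mu_s|^2,\qquad \hat M=\langle\hat\mu\hat\mu^T\rangle,\qquad M(s)=\langle\mu_s\mu_s^T\rangle .$$

If $x(p)$ is linear on the allowed region and the true parameters are zero, then $\hat{\mathcal E}=\hat p^TF\hat p$.

We use three standard facts about a $d\times d$ Wishart matrix $W$ with $n$ degrees of freedom and identity scale, partitioned into blocks of sizes $d-k$ and $k$ (Ref. [13], Sec. 3.2).

* **(W1)** The Schur complement $W_{11}-W_{12}W_{22}^{-1}W_{21}$ is Wishart with $n-k$ degrees of freedom and is independent of $(W_{12},W_{22})$. Given $W_{22}$, the rows of $W_{12}$ are independent centered Gaussian vectors with covariance $W_{22}$.
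* **(W2)** For fixed $v\ne0$, the ratio $|v|^2/v^TW^{-1}v$ is distributed as $\chi^2_{n-d+1}$.
* **(W3)** A $j\times j$ principal minor of $W$ has mean $n!/(n-j)!$.

Finally, with independent chi-squared variables that are also independent of $z$, define $\xi_0=1$ and

$$\xi_k=1+\frac{\chi^2_k}{\chi^2_{N_s-k}},\qquad\langle\xi_k\rangle=\frac{N_s-2}{N_s-k-2}\quad(k\le N_s-3).\tag{4}$$

The classical argument [4, 5] removes the directions orthogonal to the model. Take the first block to be the span of $K$. Up to a term independent of $\mu$, the function minimized by $\hat\mu$ is

$$(\tilde z-\mu)^T\tilde W^{-1}(\tilde z-\mu),\qquad \tilde z=z_1-W_{12}W_{22}^{-1}z_2,\tag{5}$$

where $\tilde W$ is the Schur complement. By (W1), given $(z_2,W_{22})$ the vector $\tilde z$ is centered Gaussian with covariance $(1+z_2^TW_{22}^{-1}z_2)I$ and is independent of $\tilde W$. By (W2), this variance factor is distributed as $\xi_{N_b-N_p}$.

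Now consider a single amplitude confined to an interval. Then $\tilde W$ is a scalar and does not affect the minimum, so $\hat\mu$ is distributed as $\mu_s$ with $s=\xi_{N_b-1}$. The resulting degradation $\langle\hat{\mathcal E}\rangle/\langle\mathcal E(1)\rangle$ depends on the interval. For the whole line it is $\langle\xi_{N_b-1}\rangle$. For $[-\epsilon,\epsilon]$ we have $\mathcal E(s)=\min(sz_1^2,\epsilon^2)$, and the degradation tends to $1$ as $\epsilon\to0$.

The same calculation shows why convexity is needed. For the two-point set $\{0,\Delta\}$, the mean error at noise $s$ is $\Delta^2P(z_1>\Delta/2\sqrt s)$. If $N_b\ge2$, the degradation therefore diverges as $\Delta\to\infty$.

With two or more constrained parameters, $\tilde W$ no longer drops out of Eq. (5). It affects both which constraints are active and where the fit lands.

## III. Covariance Error for General Convex Models

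We first take $K$ to be a polyhedron, and remove this restriction by approximation in Secs. III D and III E. We write $\sigma=\sqrt s$, and $\phi_k$ for the standard normal density in $k$ dimensions.

### A. Known covariance

The relatively open faces of $K$ partition it. For a face $\mathcal F$, write its affine hull as $m+L$, where $L$ is a subspace and $m\in L^\perp$. Let $k=\dim L^\perp$, let $J$ be the orthogonal projector onto $L$, and let $\mathcal N\subset L^\perp$ be the cone of outward normals to $K$ on $\mathcal F$. Subscripts $\parallel$ and $\perp$ denote components in $L$ and $L^\perp$.

For a positive definite matrix $S$, a point $\mu\in\mathcal F$ minimizes $(z-\mu)^TS^{-1}(z-\mu)$ over $K$ exactly when

$$S^{-1}(z-\mu)\in\mathcal N.\tag{6}$$

For $k\ge1$, write $z_\perp-m/\sigma=Du$ with $D>0$ and $|u|=1$, and put $\alpha=u\cdot m/\sigma$. By Eq. (6), $\mu_s\in\mathcal F$ exactly when

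$$u\in\mathcal N\quad\text{and}\quad m+\sigma z_\parallel\in\mathcal F,\tag{7}$$

and in that case $\mu_s=m+\sigma z_\parallel$. The two conditions are independent. Since $0\in K$, the first implies $\alpha\ge0$.

The joint density of $(D,u)$ is

$$\phi_k(m/\sigma)\,D^{k-1}e^{-\alpha D-D^2/2},\tag{8}$$

with surface measure for $u$ (counting measure if $k=1$). Thus $u$ has density $\phi_k(m/\sigma)Z_k(\alpha)$, where

$$Z_k(\alpha)=\int_0^\infty D^{k-1}e^{-\alpha D-D^2/2}\,dD .$$

When $k$, $J$, $\alpha$ or $D$ appears alongside $\mu_s$, it refers to the face containing $\mu_s$. In particular $D=|z-\mu_s/\sigma|$, which is zero if $k=0$.

The path $\mu_s$ is continuous and piecewise affine in $\sigma$, and

$$\frac{d\mu_s}{ds}=\frac{J\mu_s}{2s},\qquad\frac{d\mathcal E}{ds}=\frac{|J\mu_s|^2}{s}.\tag{9}$$

This recovers the known facts that $\mathcal E(s)$ is nondecreasing and $\mathcal E(s)/s$ is nonincreasing (see Ref. [12]).

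### B. From the true to the estimated covariance

Let $\nu_\kappa$ be the best fit with $S=W+\kappa I$. It is continuous in $\kappa$, equals $\hat\mu$ at $\kappa=0$, and tends to $\mu_1$ as $\kappa\to\infty$.

Fix a face with $k\ge1$. Let $G_\parallel$ and $G_\perp$ be the restrictions of $G$ to $L$ and $L^\perp$, and put $W_\perp=G_\perp^TG_\perp$ and $v=z_\perp-m$. Define

$$\lambda=(W_\perp+\kappa I)^{-1}v,\qquad b=G_\perp\lambda,\qquad y=z_\parallel-G_\parallel^Tb .$$

Resolving Eq. (6) into components shows that $\nu_\kappa\in\mathcal F$ exactly when

$$\lambda\in\mathcal N\quad\text{and}\quad m+y\in\mathcal F,\tag{10}$$

and then $\nu_\kappa=m+y$.

The useful parameter along this path is

$$q=|b|^2=v^TW_\perp(W_\perp+\kappa I)^{-2}v .$$

Almost surely $v\neq0$. Then $dq/d\kappa<0$, and $q$ falls from $T_{\mathcal F}=v^TW_\perp^{-1}v$ to zero. So $\lambda$, $b$ and $y$ are smooth functions of $q\in(0,T_{\mathcal F})$. Dots will denote derivatives in $q$.

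These parameters fit together across faces. If $z\notin K$, the value of $q$ for the face containing $\nu_\kappa$ is $|G(W+\kappa I)^{-1}(z-\nu_\kappa)|^2$, which is continuous in $\kappa$. The conditions (10) involve finitely many rational functions of $\kappa$, so the face changes finitely often. Hence $q$ decreases strictly from $T$ to zero along the whole path.

Let $f(\mu,s)$ be a $C^1$ function on $\mathbb R^{N_b}\times[1,\infty)$ with $f$, $\nabla_\mu f$ and $s\,\partial_sf$ bounded. Set $s=1+q$, and let $\mathcal A$ be the event $\{q<T_{\mathcal F},\ \lambda\in\mathcal N\}$. Integrating along the path gives

$$f(\hat\mu,1+T)-f(\mu_1,1)=\sum_{\mathcal F:\,k\ge1}\int_0^\infty dq\;\mathbf 1_{\mathcal A}\,\mathbf 1_{m+y\in\mathcal F}\,\big(\partial_sf+\dot y\cdot\nabla_\mu f\big)(m+y,s).\tag{11}$$

For $z\in K$ both sides vanish almost surely.

We may take expectations inside the integral. Each coordinate of $b$ along the left singular vectors of $G_\perp$ is monotone in $\kappa$, so $\int|\dot b|\,dq\le\sqrt{kT_{\mathcal F}}$. Given $(v,G_\perp)$, the mean of $|\dot y|$ is at most $\sqrt{N_b}\,|\dot b|$. The term $\partial_sf$ contributes at most a constant times $\ln(1+T_{\mathcal F})$. Finally, $\langle\sqrt{T_{\mathcal F}}\rangle<\infty$ by (W2), because $N_s-k\ge2$.

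Now condition on $(v,G_\perp)$, which determines $\mathcal A$ and $b$. The vectors $y$ and $\dot y=-G_\parallel^T\dot b$ are jointly Gaussian and centered. Since $|b|^2=q$ and $b\cdot\dot b=1/2$, their conditional covariances are

$$\langle yy^T\rangle=sJ,\qquad\langle\dot y\,y^T\rangle=\tfrac12J .$$

Thus $y$ is distributed as $\sigma z_\parallel$, and the conditional mean of $\dot y$ given $y$ is $y/2s$. Equation (11) becomes

$$\langle f(\hat\mu,1+T)\rangle-\langle f(\mu_1,1)\rangle=\sum_{\mathcal F:\,k\ge1}\int_1^\infty ds\,P(\mathcal A)\Big\langle\mathbf 1_{\mu\in\mathcal F}\Big(\partial_sf+\frac{J\mu}{2s}\cdot\nabla_\mu f\Big)\Big\rangle,\tag{12}$$

where $\mu=m+\sigma z_\parallel$. The velocity $J\mu/2s$ is the same as in Eq. (9). It remains to compare $P(\mathcal A)$ with the probability of the first condition in Eq. (7).

### C. An exact identity

In this calculation we work in $L^\perp\cong\mathbb R^k$, with $1\le k\le n-1$. Put $t=\sqrt q$, so that $\sigma^2=1+t^2$. Let $u=\lambda/|\lambda|$ and $\rho=(u^TW_\perp u)^{1/2}$. Then $|\lambda|=t/\rho$, and

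$$v=\frac{t\,W_\perp u}{\rho}+ru,\qquad r=\frac{\kappa t}{\rho}>0 .$$

The first term is the point of the ellipsoid $v^TW_\perp^{-1}v=q$ with outward normal $u$. So $(u,r)$ are normal coordinates on the exterior of this ellipsoid, as in the proof of Steiner's formula, and that exterior is the event $T_{\mathcal F}>q$. Differentiation gives the volume element

$$\det\Big(rI+\frac t\rho W'\Big)\,du\,dr,\qquad W'=\Big(W_\perp-\frac{W_\perp uu^TW_\perp}{\rho^2}\Big)\Big|_{u^\perp}.$$

We average over $W_\perp$ at fixed $u$. By (W1), $W_\perp u=\rho^2u+\rho h$, where $h$ is standard normal in $u^\perp$. The matrix $W'$ is Wishart with $n-1$ degrees of freedom, and $\rho$, $h$, $W'$ are independent. The density of $\rho$ is $\beta_n\rho^{n-1}e^{-\rho^2/2}$, with $\beta_n^{-1}=2^{n/2-1}\Gamma(n/2)$. Expanding the determinant in principal minors and using (W3), its mean over $W'$ is

$$\sum_{j=0}^{k-1}\binom{k-1}{j}r^{k-1-j}\Big(\frac t\rho\Big)^j\frac{(n-1)!}{(n-1-j)!}=\rho^{1-n}(r+t\partial_\rho)^{k-1}\rho^{n-1}.$$

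Write $m=au+m'$ with $m'\perp u$, so that $a=\sigma\alpha$. The density of $v$ at the point $(r+t\rho)u+th$ is $\phi_1(a+r+t\rho)\,\phi_{k-1}(m'+th)$. The second factor averages over $h$ to $\sigma^{1-k}\phi_{k-1}(m'/\sigma)$. On the event $T_{\mathcal F}>q$, the direction $u$ therefore has density $\phi_k(m/\sigma)A_k(\alpha,t)$, where $A_k(\alpha,t)=\sigma^{1-k}\Lambda_k(\sigma\alpha)/\phi_1(\alpha)$ and

$$\Lambda_k(a)=\beta_n\int_0^\infty\!\!\int_0^\infty\phi_1(a+r+t\rho)\,e^{-\rho^2/2}\,(r+t\partial_\rho)^{k-1}\rho^{n-1}\,d\rho\,dr.\tag{13}$$

In $\Lambda_{k+1}$, integrate one factor $r+t\partial_\rho$ by parts. There is no boundary term, because $(r+t\partial_\rho)^{k-1}\rho^{n-1}$ is divisible by $\rho^{n-k}$. The factor is replaced by

$$r+t\rho+t^2(a+r+t\rho)=\sigma^2(a+r+t\rho)-a .$$

Hence $\Lambda_{k+1}=-(a+\sigma^2\partial_a)\Lambda_k$, or equivalently

$$A_{k+1}=-\partial_\alpha A_k.\tag{14}$$

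It is therefore enough to compute the case $k=1$. Define

$$H_j(x)=\frac1{j!}\int_0^\infty w^je^{-(w+x)^2/2}\,dw,\qquad\gamma_n=(n-1)!\,\beta_n ,$$

so that $H_j'=-H_{j-1}$ for $j\geq1$. We differentiate $A_1$ at fixed $\alpha$ and use $(\sigma\alpha+t\rho)^2+\rho^2=\alpha^2+(\sigma\rho+t\alpha)^2$. This gives

$$-\partial_tA_1=\beta_n\int_0^\infty\Big(\rho+\frac{t\alpha}\sigma\Big)\rho^{n-1}e^{-(\sigma\rho+t\alpha)^2/2}d\rho=\gamma_n\sigma^{-n-1}H_{n-2}(\alpha t),$$

where the last step is the substitution $w=\sigma\rho$ followed by an integration by parts. By Eq. (14),

$$-\partial_tA_k=\gamma_n\,t^{k-1}(1+t^2)^{-(n+1)/2}H_{n-k-1}(\alpha t).\tag{15}$$

The right side is positive, and Eq. (13) gives $A_k(\alpha,0)=Z_k(\alpha)$. For $\alpha\ge0$ we also have $A_k\to0$ as $t\to\infty$. This follows by dominated convergence from

$$\phi_1(a+r+t\rho)\le\phi_1(r)e^{-t^2\rho^2/2},\qquad\sigma^{1-k}(r+t\partial_\rho)^{k-1}\rho^{n-1}\le(r+\partial_\rho)^{k-1}\rho^{n-1}.$$

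Consequently, for all $\alpha\ge0$ and $1\le k\le n-1$,

$$\pi_{k,\alpha}(\tau)=\frac{\gamma_n}{Z_k(\alpha)}\,\tau^{k-1}(1+\tau^2)^{-(n+1)/2}H_{n-k-1}(\alpha\tau)\tag{16}$$

is a probability density on $\tau>0$. Moreover $A_k=Z_k\,\omega$, where

$$\omega=\omega(k,\alpha,s)=\int_{\sqrt{s-1}}^\infty\pi_{k,\alpha}(\tau)\,d\tau\in[0,1].\tag{17}$$

For $k=0$ we set $\tau=0$ and $\omega=0$.

The density of $u$ is thus $\omega$ times its density in Sec. III A. It follows that $P(\mathcal A)=\langle\omega\,\mathbf 1_{u\in\mathcal N}\rangle$, with $u$ now the variable of that section. Inserting this in Eq. (12) and using Eqs. (7) and (9), we obtain the following.

**Result 1.** *For every polyhedron $K$ containing the origin, and every $f$ as in Sec. III B,*

$$\langle f(\hat\mu,1+T)\rangle=\langle f(\mu_1,1)\rangle+\int_1^\infty ds\,\Big\langle\omega\,\frac{d}{ds}f(\mu_s,s)\Big\rangle.\tag{18}$$

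This determines the joint distribution of the best fit and $\chi^2_{\min}$. No random matrix appears on the right side.

We need two properties of the weight. First, at $\alpha=0$ the variable $1+\tau^2$ is distributed as $\xi_k$. The ratio $\pi_{k,\alpha}/\pi_{k,0}$ is nonincreasing in $\tau$, while $\pi_{k+1,0}/\pi_{k,0}$ is increasing. A monotone likelihood ratio orders tail probabilities, so

$$\omega(k,\alpha,s)\le P(\xi_{k'}>s)\qquad\text{for }k\le k'\le N_b.\tag{19}$$

Second, put $U=\tau^2/(1+\tau^2)$. Apart from normalization, multiplying Eq. (16) by $U$ changes $(k,n)$ to $(k+2,n+2)$. Since $\gamma_{n+2}=(n+1)\gamma_n$, comparison with Eq. (8) gives, at fixed $(k,\alpha)$,

$$\langle U\rangle=\frac{Z_{k+2}}{N_sZ_k}=\frac{\langle D^2\rangle}{N_s},\qquad\langle U^2\rangle=\frac{\langle D^4\rangle}{N_s(N_s+2)}.\tag{20}$$

### D. Sharp bounds

Write $X\preceq Y$ if $P(X>x)\le P(Y>x)$ for all $x$. To prove such a relation it suffices to compare $\langle g(X)\rangle$ and $\langle g(Y)\rangle$ for nondecreasing $C^1$ functions $g$ whose derivative has compact support.

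Take $f=g(|\mu|^2)$ in Eq. (18). The integrand is non-negative by Eq. (9), so $\mathcal E(1)\preceq\hat{\mathcal E}$. We can apply this conclusion to the reduced problem (5), conditionally on $(z_2,W_{22})$ and after rescaling $K$. This is allowed because $\tilde W$ has $n-N_b+N_p\ge N_p+1$ degrees of freedom. It gives $\mathcal E(\xi_{N_b-N_p})\preceq\hat{\mathcal E}$.

For the opposite bound, the integrand vanishes when $J=0$. A face with $J\ne0$ has dimension at least $N_f$, since every face is invariant under translation by any subspace contained in $K$. By Eq. (19), with $\xi=\xi_{N_b-N_f}$,

$$\langle g(\hat{\mathcal E})\rangle\le\langle g(\mathcal E(1))\rangle+\int_1^\infty ds\,P(\xi>s)\Big\langle\frac d{ds}g(\mathcal E(s))\Big\rangle=\langle g(\mathcal E(\xi))\rangle .$$

If instead $f=g(|\mu|^2/s)$, the integrand in Eq. (18) is non-positive. Hence $\hat{\mathcal E}/(1+T)\preceq\mathcal E(1)$.

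Now let $K$ be any closed convex set containing the origin, and choose a dense sequence in it. Let $K_i$ be the sum of the largest subspace in $K$ and the convex hull of the origin and the first $i$ points. These polyhedra increase, their union is dense in $K$, and eventually they have the same $N_p$ and $N_f$ as $K$. In any positive definite metric, the squared distance between the projections of a point $x$ onto $K_i$ and onto $K$ is at most

$$\operatorname{dist}^2(x,K_i)-\operatorname{dist}^2(x,K),$$

which tends to zero. So $\hat\mu$, $T$ and $\mu_s$ converge pointwise, and all the inequalities pass to the limit. Using also $\mathcal E(1)\le\mathcal E(s)\le s\,\mathcal E(1)$ for $s\ge1$, and Eq. (4), we arrive at the main result.

**Result 2.** *For every closed convex $K$ containing the origin and every $N_s\ge N_b+2$,*

$$\mathcal E(\xi_{N_b-N_p})\ \preceq\ \hat{\mathcal E}\ \preceq\ \mathcal E(\xi_{N_b-N_f}),\tag{21}$$

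$$1\ \le\ \frac{\langle\hat{\mathcal E}\rangle}{\langle\mathcal E(1)\rangle}\ \le\ \frac{N_s-2}{N_s-N_b+N_f-2},\tag{22}$$

$$\frac{\hat{\mathcal E}}{1+\chi^2_{\min}/(N_s-1)}\ \preceq\ \mathcal E(1).\tag{23}$$

For an unrestricted linear model $N_f=N_p$. The two ends of Eq. (21) then coincide, and we recover Eq. (3). So the upper bound in Eq. (22) is attained for every $N_s$, $N_b$ and $N_f$. The lower bound is approached by the narrow intervals of Sec. II. In particular, no convex model suffers a larger total degradation than a single free amplitude does.

### E. Effective number of parameters

The two ends of Eq. (21) separate when many parameters are constrained. We now locate the answer between them, for the whole matrix $\hat M$. In this subsection $N_s\ge N_b+5$, and $c$ denotes absolute constants that may change from line to line.

Define the mean improvement in $\chi^2$ from the true model to the best fit, with known covariance and noise $s$:

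$$N_{\rm eff}(s)=\langle|z|^2-D^2\rangle=\frac1s\Big\langle\max_{\mu\in K}\big(2\sigma z\cdot\mu-|\mu|^2\big)\Big\rangle .$$

It lies between $0$ and $N_p$. Put $\Phi(s)=s\,[N_s-N_b+N_{\rm eff}(s)]$. The last expression for $N_{\rm eff}$ shows that $\Phi(s)/\sqrt s$ is continuous and strictly increasing. Hence

$$s_*=\frac{N_s}{N_s-N_b+N_{\rm eff}(s_*)}\tag{24}$$

has a unique solution, and $1\le s_*\le N_s/(N_s-N_b)$.

Let $\delta=\langle D^2\rangle=N_b-N_{\rm eff}(s)$ and $\psi=N_s(1-1/s)-\delta=(\Phi(s)-N_s)/s$. By the same monotonicity, $\psi$ has the sign of $s-s_*$, and

$$|\psi|\ge\frac{N_s}{s}\,\big|\sqrt{s/s_*}-1\big|.\tag{25}$$

We return to polyhedra and show that $\omega$ is close to a step function at $s_*$. The first ingredient is

$$\big\langle\mathcal E(s)\,(D^2-\delta)^2\big\rangle\le c\,N_b\,R(s),\qquad R(s)=\langle\mathcal E(s)\rangle.\tag{26}$$

To prove it, rescale $K$ so that $s=1$, and write $X=D^2-\delta$. Gradients are now taken in $z$. Almost everywhere,

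$$|\nabla X|=2D\le2|z|,\qquad|\nabla\mathcal E|^2\le4\mathcal E,\qquad0\le z\cdot\nabla\mathcal E\le2\mathcal E .$$

The Gaussian Poincaré inequality states that ${\rm Var}\,\Theta\le\langle|\nabla\Theta|^2\rangle$. Applied to $\mathcal E$, it gives $\langle\mathcal E^2\rangle\le R^2+4R$. Applied to $X$ and $X^2$, it gives

$$\langle X^4\rangle\le16\langle X^4\rangle^{1/2}\langle|z|^4\rangle^{1/2}+16N_b^2,$$

so $\langle X^4\rangle\le cN_b^2$. If $R\ge1$, Eq. (26) follows from the Cauchy–Schwarz inequality.

If $R<1$, write $X=Y-V+\langle V\rangle$, where $Y=|z|^2-N_b$ and $V=|z|^2-D^2$. Gaussian integration by parts gives $\langle\Theta Y\rangle=\langle z\cdot\nabla\Theta\rangle$. Taking $\Theta=\mathcal E$, $\mathcal E^2$ and $\mathcal EY$ in turn yields

$$\langle\mathcal E|z|^2\rangle\le(N_b+2)R,\qquad\langle\mathcal E^2|z|^2\rangle\le5(N_b+4)R,\qquad\langle\mathcal EY^2\rangle\le4\langle\mathcal E|z|^2\rangle .$$

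Since $0\le V\le2|z|\sqrt{\mathcal E}$, we also have $\langle\mathcal EV^2\rangle\le4\langle\mathcal E^2|z|^2\rangle$ and $\langle V\rangle^2\le4N_b$. These bounds prove Eq. (26).

By Eq. (17), $\omega$ is the probability, at fixed $(k,\alpha)$, that $N_sU-\delta>\psi$. By Eq. (20), the mean square of $N_sU-\delta$ at fixed $(k,\alpha)$ is at most that of $D^2-\delta$. Given the face and $u$, the variables $D$ and $\mu_s$ are independent. Chebyshev's inequality and Eq. (26) therefore give

$$\big\langle\mathcal E(s)\,|\omega-\mathbf 1_{s<s_*}|\big\rangle\le R(s)\min\Big(1,\frac{cN_b}{\psi^2}\Big).\tag{27}$$

Now take $f=\mu^TQ\mu$, with $Q$ symmetric and of operator norm at most one. Then $|df(\mu_s)/ds|\le\mathcal E(s)/s$. Equation (18) extends to this $f$ by a smooth cutoff and dominated convergence, because $\langle\hat{\mathcal E}\rangle<\infty$ and $\omega\,\mathcal E(s)/s\le P(\xi_{N_b}>s)|z|^2$. Replacing $\omega$ by $\mathbf 1_{s<s_*}$ on its right side produces $\langle f(\mu_{s_*})\rangle$. Maximizing the difference over $Q$ gives, in the trace norm,

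$$\|\hat M-M(s_*)\|_1\le\int_1^\infty\frac{ds}s\,\big\langle\mathcal E(s)\,|\omega-\mathbf 1_{s<s_*}|\big\rangle .$$

To estimate the integral, set

$$w=\sqrt{s/s_*},\qquad\eta=\frac{\sqrt{N_b}}{N_s-N_b},\qquad\eta_*=\frac{s_*\sqrt{N_b}}{N_s}\le\eta,\qquad s_1=2\langle\xi_{N_b}\rangle>s_* .$$

Equation (9) gives $R(s)\le\max(1,w^2)R(s_*)$, and Eq. (25) gives $N_b/\psi^2\le\eta_*^2w^4/(w-1)^2$. In units of $R(s_*)$ there are three contributions.

* By Eq. (27), the range $w\le2$ contributes at most
$$c\int_0^2\frac{dw}w\min\Big(1,\frac{\eta^2w^4}{(w-1)^2}\Big)\le c(\eta+\eta^2).$$
* By Eq. (27), the range $w>2$, $s\le s_1$ contributes at most
$$c\,\eta_*^2\int_0^{\sqrt{s_1/s_*}}w^3dw\le c\,\frac{N_bs_1^2}{N_s^2}\le c\eta^2.$$
* By Eq. (19) and Chebyshev's inequality, the range $s>s_1$ contributes at most
$$\int_{s_1}^\infty P(\xi_{N_b}>s)\,ds\le\frac{{\rm Var}\,\xi_{N_b}}{\langle\xi_{N_b}\rangle}=\frac{2N_b}{(N_s-N_b-2)(N_s-N_b-4)}\le c\eta^2 .$$

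For general $K$, use the polyhedra $K_i$ of Sec. III D. Their errors satisfy $\hat{\mathcal E}\preceq\xi_{N_b}|z|^2$, so they are uniformly integrable and $\hat M$ converges. By dominated convergence, their increasing functions $\Phi$ converge pointwise to the strictly increasing $\Phi$ of $K$. Hence $s_*$ converges. So does $M(s_*)$, because projections are 1-Lipschitz and $|\mu_s|\le\sigma|z|$. This proves the following.

**Result 3.** *There is an absolute constant $c$ such that, for every closed convex $K$ containing the origin and every $N_s\ge N_b+5$,*

$$\|\hat M-M(s_*)\|_1\le c\,(\eta+\eta^2)\operatorname{tr}M(s_*),\qquad\eta=\frac{\sqrt{N_b}}{N_s-N_b},\tag{28}$$

*where $s_*$ is the solution of Eq. (24).*

The relative error is $O(N_s^{-1/2})$ at any fixed ratio $N_b/N_s<1$. For $N_s\gg N_b$ it is smaller than the scale $N_b/N_s$ of Eq. (2) by a factor of order $N_b^{-1/2}$. There is no condition on the number of constraints, on $N_p$, or on the size of the fitting error.

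### F. Shape of the constraints

In the linear case, covariance error multiplies the whole error matrix by one number [3]. Constraints change this.

Suppose first that $K$ is a polyhedral cone with its apex at the true model. Then $\alpha=0$ and $\mu_s=\sigma\mu_1$. Equation (18) says that $\hat\mu$ is distributed exactly as $\sqrt{\xi_k}\,\mu_1$, where $k$ is the codimension of the face containing $\mu_1$. Each face carries its own factor. This parallels the mixture distributions for test statistics in Ref. [9].

Away from an apex the change can be much larger. Take $N_b=2j+1$ and $N_s=4j$, with

$$K=\{(p_0,p',0):\ p_0\in\mathbb R,\ p'\in\mathbb R^j,\ |p'|\le\sqrt j+p_0\}.$$

Projection onto this translated circular cone gives

$$(\mu_s)_0=\max\Big\{\sigma z_0,\ \tfrac12\big(\sigma z_0+\sigma|z'|-\sqrt j\big),\ -\sqrt j\Big\}.$$

Since $\langle(|z'|-\sqrt j)^2\rangle\le2$, we have $M_{00}(1)\le2$.

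For $j\ge3$, Eq. (24) gives $4/3\le s_*\le3$. Using $\langle|z'|\rangle\ge\sqrt{j-1}$, the mean of $(\mu_{s_*})_0$ is at least $\tfrac12\big(\sqrt{4(j-1)/3}-\sqrt j\big)$. So $M_{00}(s_*)$ is of order $j$ for large $j$, while the right side of Eq. (28) is $O(\sqrt j)$.

The mean squared error of $p_0$ is therefore multiplied by a factor of order $N_b$, although Eq. (3) tends to $4/3$. The bound (22) on the total error has no analogue for individual parameters.

### G. Survey examples

Table I applies Eq. (22), with $N_f=1$, to the survey configurations listed in Ref. [3]. The linear estimates given there are close to the worst case over all convex models.

**Table I.** Fractional increase in the total mean squared error.

| Survey | $N_s$ | $N_b$ | Estimate in Ref. [3] | Maximum over convex models |
|---|---|---|---|---|
| BOSS | 600 | 41 | 7% | 7.2% |
| DLS | 1000 | 60 | 6% | 6.3% |
| CFHTLenS | 184 | 24 | 13% | 14.5% |

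## IV. Conclusions

We have extended the Dodelson–Schneider result, and its exact form for linear models, to all closed convex sets of predictions. Estimating the covariance never reduces the total mean squared error, and it increases it by at most the factor $(N_s-2)/(N_s-N_b-1)$. To the accuracy of Eq. (28), it multiplies the noise variance by $N_s/(N_s-N_b+N_{\rm eff})$.

With hard priors, this factor should be applied to the noise before fitting. Applying it afterwards to the parameter errors is equivalent for an unrestricted linear model, but Sec. III F shows that it can otherwise miss the error of an individual parameter by an arbitrarily large factor.

These results concern the best fit, not the width of a posterior. They assume Gaussian data and simulations and a covariance that does not depend on the parameters. Non-convex sets of predictions are not covered, and the two-point example of Sec. II shows that Eq. (22) cannot hold for all of them.

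## References

[1] J. Hartlap, P. Simon and P. Schneider, Astron. Astrophys. **464**, 399 (2007).

[2] A. Taylor, B. Joachimi and T. Kitching, Mon. Not. R. Astron. Soc. **432**, 1928 (2013).

[3] S. Dodelson and M. D. Schneider, Phys. Rev. D **88**, 063537 (2013), arXiv:1304.2593.

[4] C. R. Rao, in *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, Vol. 1, p. 355 (1967).

[5] L. J. Gleser and I. Olkin, in *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, Vol. 1, p. 541 (1972).

[6] E. Sellentin and A. F. Heavens, Mon. Not. R. Astron. Soc. **456**, L132 (2016).

[7] W. J. Percival, O. Friedrich, E. Sellentin and A. Heavens, Mon. Not. R. Astron. Soc. **510**, 3207 (2022), arXiv:2108.10402.

[8] J. Homer, O. Friedrich and D. Gruen, arXiv:2412.02311.

[9] M. D. Perlman, Ann. Math. Statist. **40**, 549 (1969).

[10] S. Chatterjee, Ann. Statist. **42**, 2340 (2014), arXiv:1402.0830.

[11] C. Thrampoulidis, S. Oymak and B. Hassibi, in *Proc. 28th Conference on Learning Theory*, p. 1683 (2015).

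[12] Q. Han, arXiv:2201.08435.

[13] R. J. Muirhead, *Aspects of Multivariate Statistical Theory* (Wiley, 1982).
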